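# Efficient Realized Integrated Beta Estimation under Arbitrarily Irregular Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the integrated beta of a continuous-time regression observed with jumps and dependent microstructure noise. Known rate-optimal central limit theorems for this problem require semimartingale volatilities. We propose a self-correcting realized integrated beta estimator, in which later blocks of data repay the weighting errors of earlier ones. It satisfies a feasible stable central limit theorem at the rate $m^{-1/4}$ with no smoothness or continuity assumption on the volatilities. Its asymptotic variance is explicit. In nondegenerate models this variance is strictly smaller than that of Kim, Oh, Song and Wang (2022), and it equals the local minimax bound for Gaussian noise. The beta may be any local martingale plus a process of finite $p$-variation with $p<2$. For every $p>2$, no estimator attains the rate.

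## 1 Introduction

The beta of an asset is the slope of its return on the returns of the market or other risk factors. Betas move within the day, so a natural daily summary is the time integral of the spot beta. With noise-free high-frequency prices, this integrated beta is estimated by adding up local slopes (Mykland and Zhang, 2009; Aït-Sahalia et al., 2020), a case of the plug-in theory of Jacod and Rosenbaum (2013). Li and Liu (2021) extended that theory to long-memory volatility, and Kolokolov and Yu (2026) replaced the local regressions by a spline fit. For $m$ noisy observations, Chen (2018, 2024) obtained the optimal rate $m^{-1/4}$ when the noise is serially uncorrelated. Kim et al. (2022, Theorem 1) reached this rate under autocorrelated and price-dependent noise with their realized integrated beta ($RIB$) estimator. Oh et al. (2024) extended their theorem to jumps of infinite activity. These last two results are the closest to ours.

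All of these theorems for noisy data take the volatilities to be Itô semimartingales. This excludes rough volatility (Gatheral et al., 2018), and Chen (2024) lists even the long-memory case as open. The difficulty lies in the construction. With one factor of spot variance $c_t$, a local slope on a window $I$ targets $\int_I\beta_tc_t\,dt/\int_Ic_t\,dt$. This differs from the average beta by a term proportional to the covariance of $\beta$ and $c$ within the window, and smoothness of $c$ is what makes that term negligible. A second drawback is that the existing estimators are not efficient.

In this paper, we remove both drawbacks. First, we construct an estimator whose central limit theorem holds for progressively measurable volatilities with bounded paths, provided the factor covariance stays away from singularity. The volatilities may be discontinuous everywhere and may depend on past prices and betas in any way. Second, we prove that its asymptotic variance cannot be reduced when the noise is Gaussian. Third, we show that the exponent $2$ in our condition on the beta cannot be raised. We know of no earlier central limit theorem for the integrated beta under noise without regularity of the volatility.

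Several ingredients are borrowed. Our block statistics combine pre-averaging (Jacod et al., 2009) with flat-top realized kernels (Barndorff-Nielsen et al., 2008; Varneskov, 2016). Thresholding whole-block statistics to remove jumps appears in Bibinger and Winkelmann (2015). Locally optimal weighting and the efficiency bound for linear functionals of the covariance are due to Reiß (2011) and Bibinger et al. (2014). Recursive predictable weights are used to debias adaptive regressions by Deshpande et al. (2018), and the telescoping of constant-size gradient steps is the basis of Angelopoulos et al. (2025). The new observation is that such a recursion turns the within-window covariance into a negligible integral against the beta process.

Section 2 describes the model. Section 3 presents the estimator, its limit theory and the lower bounds. Section 4 concludes, and the Appendix gives the proofs.

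## 2 Time-varying beta models

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_n$ for the $L^n(\mathbb P)$ norm. Also, $\operatorname{sym}(A)=(A+A^\top)/2$, and $(x,y)$ is the column vector that stacks $x$ and $y$.

Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions, $\mathcal F=\bigvee_t\mathcal F_t$, and $(B,W)$ a standard $(d+1)$-dimensional $(\mathcal F_t)$-Brownian motion. The $d$ factors $X_1$ and the asset $X_2$ follow
$$
dX_{1,t}=\mu_{1,t}dt+\sigma_tdB_t+dJ_{1,t},\qquad dX_{2,t}=\mu_{2,t}dt+\beta_t^\top\sigma_tdB_t+q_tdW_t+dJ_{2,t}.
$$
Put $c_t=\sigma_t\sigma_t^\top$. The continuous martingale part $X^c$ of $X=(X_1,X_2)$ has spot covariance $\Sigma_t$, and the target is $I\beta$:
$$
\Sigma_t=\begin{pmatrix}c_t&c_t\beta_t\\ \beta_t^\top c_t&\beta_t^\top c_t\beta_t+q_t^2\end{pmatrix},\qquad I\beta=\int_0^1\beta_t\,dt .
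$$
Subscripts $11$ and $12$ refer to this partition of a matrix.

**Assumption 1.** For some $p\in(1,2)$ and $r\in(0,1)$, the following hold.

(a) $\mu,\sigma,q$ are progressively measurable, and $\sup_{t\le1}(|\mu_t|+|\sigma_t|+|c_t^{-1}|+|q_t|)<\infty$ a.s.

(b) $\beta=M+F$, where $M$ is a local martingale and $F$ is adapted, càdlàg and a.s. of finite $p$-variation on $[0,1]$.

(c) $J_t=\sum_{s\le t}\Delta J_s$ is adapted, and $\sum_{t\le1}|\Delta J_t|^r<\infty$ a.s.

We observe
$$
Y_i=X_{i/m}+\vartheta_{i/m}\chi_i,\qquad i=0,\dots,m.
$$
Let $\rho_k$ be the maximal correlation between $\sigma(\chi_i:i\le0)$ and $\sigma(\chi_i:i\ge k)$.

**Assumption 2.** The square matrix process $\vartheta$ is adapted and càdlàg. The sequence $(\chi_i)$ is strictly stationary, centered and independent of $\mathcal F$. It has moments of all orders, and $\rho_k\le Ck^{-v}$ for some $v>1/2$.

We use two published consequences of Assumption 2. Since $\sum_i\rho_{2^i}<\infty$, the limit $\Gamma_\chi=\lim_l l^{-1}\operatorname{Var}(\sum_{i=1}^l\chi_i)$ exists (Ibragimov, 1975). By Theorem 1.1 of Shao (1995), for $n\ge2$ and nonrandom matrices $B_i$,
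$$
\Big\|\sum_{i=1}^lB_i\chi_i\Big\|_n\le C_n\sqrt l\,\max_i|B_i|. \tag{2.1}
$$
The local long-run covariance of the noise is $\Gamma_t=\vartheta_t\Gamma_\chi\vartheta_t^\top$.

*Remark 1.* These assumptions contain the models of Kim et al. (2022) and Oh et al. (2024). There, $d=1$, $\beta$ is a continuous Itô process, and $\sigma^2,q^2,\vartheta$ are Itô semimartingales. The Brownian motions driving the volatilities must also be uncorrelated with the one driving $\beta$. The first paper requires $v\ge4$ and finitely many jumps. The second requires $v\ge5$ and $r<(2\lfloor v\rfloor-8)/(2\lfloor v\rfloor-5)$. Assumption 1(b) covers every semimartingale, as well as fractional Brownian motion with Hurst index above $1/2$.

## 3 Statistical inferences

### 3.1 Optimal kernels

A *kernel* is a function $g$ from $[0,\infty)$ to the symmetric $(d+1)\times(d+1)$ matrices such that $g,g',g''$ are square integrable and $g'(0)=0$. Define
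$$
\mathcal V(g;\Sigma,\Gamma)=4\int_0^\infty\operatorname{tr}\big(g\Sigma g\Sigma+2g'\Sigma g'\Gamma+g''\Gamma g''\Gamma\big)\,du .
$$
For positive definite $\Sigma$ and $\Gamma$, let $\Sigma\#\Gamma=\Sigma^{1/2}(\Sigma^{-1/2}\Gamma\Sigma^{-1/2})^{1/2}\Sigma^{1/2}$. Let $\Lambda$ be the square root of $\Gamma^{-1}\Sigma$ with positive eigenvalues. For symmetric $A$, set
$$
g[A;\Sigma,\Gamma](u)=e^{-u\Lambda}A+\int_0^u\Lambda e^{-y\Lambda}Ae^{-(u-y)\Lambda^\top}dy. \tag{3.1}
$$
When $\Sigma=\Gamma$, this equals $g^\circ(u)A$, where $g^\circ(u)=(1+u)e^{-u}$ is the efficient scalar kernel of Barndorff-Nielsen et al. (2008).

**Proposition 1.** *Among kernels with $g(0)=A$, the function (3.1) is the unique minimizer of $\mathcal V(\cdot\,;\Sigma,\Gamma)$. The minimum is $8\operatorname{tr}\{A\Sigma A(\Sigma\#\Gamma)\}$, and the minimizer satisfies $\sup_u|g(u)|\le\|\Sigma\|_{\rm op}\|\Sigma^{-1}\|_{\rm op}|A|$.*

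### 3.2 Non-parametric estimation: Self-correcting realized integrated beta

Fix a ridge parameter $\delta\ge0$ and an exponent
$$
0<\kappa<\min\Big\{\frac{2-p}4,\ \frac{1-r}{4-2r}\Big\}. \tag{3.2}
$$
Set
$$
U=\lceil\log m\rceil,\quad L=U^2,\quad k=\lfloor\sqrt m/U\rfloor,\quad k'=\lceil k/U\rceil,\quad b=\lfloor m^\kappa\rfloor,
$$
$$
h=k/m,\quad \varepsilon=k/\sqrt m,\quad H=bh,\quad N=\lfloor1/H\rfloor,\quad t_j=jH .
$$
*Cell* $s$ is the interval $((s-1)h,sh]$. For $j\le N$, *block* $j$ is $I_j=(t_{j-1},t_j]$. It consists of the cells in $\mathcal B_j=\{(j-1)b+1,\dots,jb\}$.

We drop the first $k'$ observations of each cell and average the rest:
$$
\bar Y_s=\frac1{k-k'}\sum_{i=k'+1}^kY_{(s-1)k+i},\qquad R_s=\frac{\bar Y_s-\bar Y_{s-1}}{\sqrt h}.
$$
Let $S_j=\{(j-1)b+L+2,\dots,jb-L\}$. For $|l|\le L$, let $\hat C_{j,l}$ be the matrix $b^{-1}\sum_{s\in S_j}R_sR_{s+l}^\top$ with each entry clipped to $[-U^3,U^3]$. It uses only observations in $I_j$. With $u_l=\varepsilon(|l|-1)_+$, define
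$$
\hat Q_j(g)=\sum_{|l|\le L}\operatorname{tr}\{g(u_l)\hat C_{j,l}\},\qquad
\hat\Sigma_j=\operatorname{sym}\sum_{|l|\le L}g^\circ(u_l)\hat C_{j,l},\qquad
\hat\Gamma_j=\frac{\varepsilon^2}2\hat C_{j,0}.
$$
Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[1/U,U]$. Put $\hat c_j=\Pi(\hat\Sigma_{j,11})$ and $\hat\beta_j=\hat c_j^{-1}\hat\Sigma_{j,12}$.

To estimate $a^\top I\beta$ for $a\in\mathbb R^d$, we generate weights by
$$
w_1=0,\qquad w_{j+1}=w_j+U^{-1}(a-\hat c_jw_j). \tag{3.3}
$$
Let $\mathcal A(w,\beta)=\operatorname{sym}\{(w,0)(-\beta,1)^\top\}$. Set $\hat\beta_0=0$ and $g_1=0$, and for $j\ge2$ set
$$
g_j=g\big[\mathcal A(w_j,\hat\beta_{j-1});\ \Pi\hat\Sigma_{j-1}+\delta I,\ \Pi\hat\Gamma_{j-1}+\delta I\big].
$$
The self-correcting realized integrated beta ($SRIB$) estimator is given by
$$
a^\top SRIB=H\sum_{j=1}^N\big\{w_j^\top\hat c_j\hat\beta_{j-1}+\hat Q_j(g_j)\big\}. \tag{3.4}
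$$
The right side is linear in $a$, so it defines a vector $SRIB$.

In (3.4), block $j$ gives the beta the weight $H\hat c_jw_j$ instead of the intended $Ha$. Under Assumption 1, the difference $\hat c_jw_j-a$ has no rate of convergence. However, (3.3) makes the differences telescope:
$$
H\sum_{i\le j}(\hat c_iw_i-a)=-UHw_{j+1},\qquad |w_{j+1}|\le U|a|. \tag{3.5}
$$
The bound follows by induction from $\|I-\hat c_j/U\|_{\rm op}\le1-U^{-2}$. The cumulative weighting error is therefore adapted and of order $U^2H$, whatever the volatility does.

### 3.3 Asymptotic theory

The matrix $A_t=\mathcal A(c_t^{-1}a,\beta_t)$ is the gradient of $a^\top\beta_t$ with respect to $\Sigma_t$. Let $\mathbf u_t=(-\beta_t,1)$ and
$$
V_\delta(a)=\int_0^1\mathcal V\big(g[A_t;\Sigma_t+\delta I,\Gamma_t+\delta I];\ \Sigma_t,\Gamma_t\big)\,dt .
$$
We call the model *nondegenerate* if $\sup_{t\le1}(|q_t^{-1}|+|\Gamma_t^{-1}|)<\infty$ a.s.

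**Theorem 1.** *Suppose that Assumptions 1 and 2 and (3.2) hold. Let $\delta>0$, or let $\delta=0$ and the model be nondegenerate. Then, for every $a\in\mathbb R^d$,*
$$
m^{1/4}a^\top(SRIB-I\beta)\to\sqrt{V_\delta(a)}\,\tilde Z\qquad\mathcal F\text{-stably},
$$
*where $\tilde Z$ is standard normal and independent of $\mathcal F$. In the nondegenerate case, with $\Upsilon_t=\Sigma_t\#\Gamma_t$,*
$$
V_0(a)=2\int_0^1a^\top\big\{q_t^2\,c_t^{-1}\Upsilon_{t,11}c_t^{-1}+(\mathbf u_t^\top\Upsilon_t\mathbf u_t)\,c_t^{-1}\big\}a\,dt. \tag{3.6}
$$
*For one factor, with $\sigma_t,q_t>0$, this becomes*
$$
V_0(1)=\int_0^1\frac{2q_t}{\sigma_t^3}\Big(q_t^2\Gamma_{t,11}+\sigma_t^2\,\mathbf u_t^\top\Gamma_t\mathbf u_t+2\sigma_tq_t\sqrt{\det\Gamma_t}\Big)^{1/2}dt. \tag{3.7}
$$

Since $V_\delta$ is a quadratic form in $a$, the Cramér–Wold device gives the joint limit of the vector.

*Remark 2.* In the notation of Kim et al. (2022), the asymptotic variance of $RIB$ is $\int_0^1\mathcal V(g_t;\Sigma_t,\Gamma_t)dt$ with $g_t(u)=A_t\phi_0(u/C_k)/\psi_0$. This follows from the matrix $\Xi$ in their appendix and the identities $\phi_0''=-\phi_1$ and $\int(\phi_0')^2=\Phi_{01}$. (Their displayed $A_{1,s}$ lacks a factor $\sigma_s^{-2}$ in the two terms containing $R_{11}$.) That kernel has compact support, whereas (3.1) does not. By Proposition 1, (3.7) is strictly smaller for every choice of their weight function and window. In degenerate models, monotonicity of $\mathcal V$ in $(\Sigma,\Gamma)$ gives $V_\delta(a)\to\int_0^1\inf_{g(0)=A_t}\mathcal V(g;\Sigma_t,\Gamma_t)dt$ as $\delta\downarrow0$.

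The next proposition makes the limit theorem feasible.

**Proposition 2.** *Under the conditions of Theorem 1,*
$$
\hat V=H\sum_{j=2}^N\mathcal V\big(g_j;\Pi\hat\Sigma_{j-1},\Pi\hat\Gamma_{j-1}\big)\xrightarrow{p}V_\delta(a).
$$
*Hence $m^{1/4}\hat V^{-1/2}a^\top(SRIB-I\beta)\to N(0,1)$ in law if $V_\delta(a)>0$ a.s.*

### 3.4 Lower bounds

A *Gaussian model* has $X_0=0$, $\mu=0$, $J=0$ and nonrandom $c,q,\beta$. Its noise is i.i.d. $N(0,\Gamma)$, where $\Gamma$ is fixed, known and positive definite.

**Theorem 2.** *Fix $a\ne0$ and a nondegenerate Gaussian model satisfying Assumption 1. For $\eta>0$, let $\mathcal N_\eta$ consist of the Gaussian models $(c',q',\beta')$ for which $\sup|c'-c|$, $\sup|q'^2-q^2|$ and $\|\beta'-\beta\|_{C^1}$ are at most $\eta$. Then every sequence of estimators $T_m$ satisfies*
$$
\liminf_{m\to\infty}\ \sup_{\mathcal N_\eta}\ m^{1/2}\,\mathbb E'\big(T_m-a^\top I\beta'\big)^2\ge V_0(a).
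$$

The right side has the form of the bound of Bibinger et al. (2014), applied to the gradient $A_t$. Theorem 2 shows that it remains valid for measurable volatilities, and Theorem 1 gives an estimator with this asymptotic variance. We make no optimality claim for other noise laws.

**Theorem 3.** *Let $d=1$ and $0<\alpha<1/2$. There is a continuous function $c:[0,1]\to[1/2,3/2]$ with the following property. For every sequence of estimators $T_m$, some Gaussian model with this $c$, a continuous $q^2\in[1/2,1]$ and an $\alpha$-Hölder $\beta$ satisfies*
$$
\limsup_{m\to\infty}\mathbb P\big(|T_m-I\beta|\ge m^{-\varrho}\big)\ge\frac12\qquad\text{for all }\varrho>\frac{3\alpha}{4+4\alpha}.
$$

An $\alpha$-Hölder function has finite $1/\alpha$-variation, and $3\alpha/(4+4\alpha)<1/4$. So if Assumption 1(b) allowed any $p>2$, no estimator would satisfy Theorem 1, even with known factor volatility.

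## 4 Conclusion

Efficient inference on the integrated beta from noisy prices needs regularity of the beta, but no continuity of the volatilities. Our results are asymptotic, and the tuning sequences were chosen to keep the proofs short. We have not studied finite-sample performance, asynchronous sampling, jumps with $r\ge1$, or the boundary case $p=2$.

## References

Aït-Sahalia, Y., Kalnina, I., and Xiu, D. (2020). High-frequency factor models and regressions. *J. Econometrics*, 216:86–105.

Angelopoulos, A. N., Jordan, M. I., and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A., and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica*, 76:1481–1536.

Bibinger, M., Hautsch, N., Malec, P., and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. *Ann. Statist.*, 42:1312–1346.

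Bibinger, M. and Winkelmann, L. (2015). Econometrics of co-jumps in high-frequency data with noise. *J. Econometrics*, 184:361–378.

Chen, R. Y. (2018). Inference for volatility functionals of multivariate Itô semimartingales observed with jump and noise. arXiv:1810.04725.

Chen, R. Y. (2024). "Sound and fury": Nonlinear functionals of volatility matrix in the presence of jump and noise. arXiv:2404.00606.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*; arXiv:1712.06695.

Gatheral, J., Jaisson, T., and Rosenbaum, M. (2018). Volatility is rough. *Quant. Finance*, 18:933–949.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.*, 20:135–141.

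Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités XXXI*, 232–246.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Process. Appl.*, 119:2249–2276.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: Efficient estimation. *Ann. Statist.*, 41:1462–1484.

Kim, D., Oh, M., Song, M., and Wang, Y. (2022). Dynamic realized beta models using robust realized integrated beta estimator. arXiv:2204.06914.

Kolokolov, A. and Yu, S. (2026). Realized regularized regressions. arXiv:2604.23023.

Li, J. and Liu, Y. (2021). Efficient estimation of integrated volatility functionals under general volatility dynamics. *Econometric Theory*, 37:664–707.

Mykland, P. A. and Zhang, L. (2009). Inference for continuous semimartingales observed at high frequency. *Econometrica*, 77:1403–1445.

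Oh, M., Kim, D., and Wang, Y. (2024). Robust realized integrated beta estimator with application to dynamic analysis of integrated beta. arXiv:2301.06742.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.*, 39:772–802.

Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.*, 23:948–965.

Varneskov, R. T. (2016). Flat-top realized kernel estimation of quadratic covariation with nonsynchronous and noisy asset prices. *J. Bus. Econom. Statist.*, 34:1–22.

## Appendix

Throughout, $m$ is large. The constants $C$ and $C_n$ depend neither on $m$ nor on the cell or block.

### A.1 Proof of Proposition 1

Choose $P$ and a positive diagonal matrix $\gamma=\operatorname{diag}(\gamma_i)$ with
$$
\Sigma=PP^\top,\qquad\Gamma=P\gamma^2P^\top. \tag{A.1}
$$
Then $\Sigma\#\Gamma=P\gamma P^\top$ and $\Lambda=P^{-\top}\gamma^{-1}P^\top$. Put $\tilde A=P^\top AP$ and $\tilde g=P^\top gP$. Integration by parts, with $\tilde g(0)=\tilde A$ and $\tilde g'(0)=0$, gives
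$$
\begin{aligned}
\mathcal V&=4\sum_{i,l}\int_0^\infty\big\{\tilde g_{il}^2+(\gamma_i^2+\gamma_l^2)(\tilde g'_{il})^2+\gamma_i^2\gamma_l^2(\tilde g''_{il})^2\big\}du\\
&=4\sum_{i,l}(\gamma_i+\gamma_l)\tilde A_{il}^2+4\sum_{i,l}\int_0^\infty\big\{\tilde g_{il}+(\gamma_i+\gamma_l)\tilde g'_{il}+\gamma_i\gamma_l\tilde g''_{il}\big\}^2du .
\end{aligned}
$$
The first term is $8\operatorname{tr}\{A\Sigma A(\Sigma\#\Gamma)\}$. The second vanishes exactly when each $\tilde g_{il}$ solves the differential equation in braces. With the given initial values, the unique solution is
$$
\tilde g_{il}(u)=\tilde A_{il}\,\mathbb P(\gamma_iE_1+\gamma_lE_2>u),
$$
where $E_1,E_2$ are independent standard exponential variables. Conditioning on $E_1$ shows that this is (3.1). The last claim follows from $|\tilde g(u)|\le|\tilde A|$. ∎

Let $\mathcal K_K$ be the set of $C^3$ kernels with $|g^{(i)}(u)|\le Ke^{-u/K}$ for $0\le i\le3$. Suppose that $(A,\Sigma,\Gamma)$ ranges over a compact set on which $\Sigma$ and $\Gamma$ are positive definite. By (3.1) and (A.1), $g[A;\Sigma,\Gamma]$ then stays in one class $\mathcal K_K$, and its derivatives are continuous in $(A,\Sigma,\Gamma)$. By dominated convergence, $\mathcal V(g[A;\Sigma,\Gamma];\Sigma',\Gamma')$ is jointly continuous in its five arguments.

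### A.2 Proof of Theorem 1

By linearity, we take $|a|=1$. A local martingale is the sum of a finite variation process and a local martingale that starts at zero and has bounded jumps. We move the former into $F$.

Consider the first time at which one of $\mu,\sigma,c^{-1},q,\vartheta,M,F$ exceeds a large level, including $q^{-1}$ and $\Gamma^{-1}$ if $\delta=0$. We stop $M$ there and replace the other processes by constants from that time on. This changes the model only on an event of arbitrarily small probability. We may therefore assume that all these processes are bounded, and that for a constant $K_0\ge1$,
$$
c_t,\quad\Sigma_t+\delta I,\quad\Gamma_t+\delta I\ \succeq\ 2K_0^{-1}I.
$$

Call a sequence *small* if it is $O_p(m^{-1/4-\iota})$ for some $\iota>0$. Multiplication by $U^C$ preserves smallness. By (3.2) and $v>1/2$, the sequences $H^{1/p}$, $H^{1-r/2}$ and $\rho_{k'}$ are small. Note also that $\varepsilon U\to1$ and $m^{1/4}h=\sqrt{\varepsilon h}$.

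Put $\mathcal G_s=\sigma(\chi_i:i\le sk)$, $\mathcal H_s=\mathcal F_{sh}\vee\mathcal G_s$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal H_{(j-1)b}]$. Write $\Delta_jZ=Z_{t_j}-Z_{t_{j-1}}$. By independence, every $(\mathcal F_t)$-martingale remains a martingale for $(\mathcal F_t\vee\sigma(\chi))$.

Let $\Xi_t=\operatorname{diag}(\Sigma_t,\Gamma_t)$. Let $\bar\Sigma_j,\bar\Gamma_j,\bar\Xi_j$ be the averages over $I_j$, taken to be zero for $j=0$. Since $I_{j-1}\subset[t-2H,t]$ for $t\in I_j$, Lebesgue's differentiation theorem and bounded convergence give
$$
\sum_j\int_{I_j}\|\Xi_t-\bar\Xi_{j-1}\|_2\,dt\to0. \tag{A.2}
$$
No rate in (A.2) is available or needed.

#### A.2.1 Properties of the block statistics: Continuous part

For $t$ in a cell, let $f_t\in[0,1]$ be the fraction of that cell's retained observation times that precede $t$. For an $\mathbb R^{d+1}$-valued process $\alpha$, write $\alpha_t^\sharp=(\alpha_t,-\varepsilon f_t\alpha_t)$. With integrals taken over cell $s$, define
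$$
x_s=h^{-1/2}\!\int dX^c_t,\qquad y_s=h^{-1/2}\!\int f_t\,dX_t^c,\qquad\nu_s=h^{-1/2}\!\int\mu_t^\sharp\,dt,
$$
$$
\eta_s^0=\frac{\sqrt k}{k-k'}\sum_{i=(s-1)k+k'+1}^{sk}\vartheta_{i/m}\chi_i,\qquad
\pi_s=\mathbb E[\eta_s^0\mid\mathcal F\vee\mathcal G_{s-1}],\qquad\eta_s=\eta_s^0-\pi_s .
$$
Let $\xi_s=(x_s,\eta_s-\varepsilon y_s)$, and split $z_s=\xi_s+\nu_s$ into halves $(z_s',z_s'')$. With $\bar J_s$ defined like $\bar Y_s$, we have exactly
$$
R_s=R_s^\circ+\frac{\pi_s-\pi_{s-1}}{\varepsilon}+\frac{\bar J_s-\bar J_{s-1}}{\sqrt h},\qquad R_s^\circ=z_s'+\frac{z_s''-z_{s-1}''}{\varepsilon}. \tag{A.3}
$$
Let $C^\circ_{j,l},Q_j^\circ,\Sigma_j^\circ,\Gamma_j^\circ$ be the statistics of Section 3.2 computed from $R_s^\circ$ without clipping.

**Lemma 1.** *(a) The sequences $x_s,y_s,\eta_s$ are $(\mathcal H_s)$-martingale differences, bounded in every $L^n$, and $\|\pi_s\|_2\le C\rho_{k'}$.*

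*(b) With $\Xi_s^m=\mathbb E[\xi_s\xi_s^\top\mid\mathcal H_{s-1}]$, we have $h\sum_j\sum_{s\in\mathcal B_j}\|\Xi_s^m-\bar\Xi_{j-1}\|_2\to0$.*

*(c) We have $\max_jb^{-1}\sum_{s\in\mathcal B_j}(|x_s|^2+|y_s|^2+|\eta_s|^2)=O_p(1)$ and $\max_j|\Gamma_j^\circ-\bar\Gamma_j|=o_p(1)$.*

*Proof.* Given $\mathcal F$, the matrices $\vartheta_{i/m}$ are constants, so (2.1) bounds every conditional moment of $\eta_s^0$. The variable $\pi_s$ is obtained from $\eta_s^0$ by replacing $\chi_i$ with $\mathbb E[\chi_i\mid\mathcal G_{s-1}]$, so it is $\mathcal H_s$-measurable. Put
$$
\Gamma_s^m=\mathbb E[\eta^0_s\eta_s^{0\top}\mid\mathcal F],\qquad\pi_s'=\mathbb E[\eta^0_s\eta_s^{0\top}\mid\mathcal F\vee\mathcal G_{s-1}]-\Gamma_s^m .
$$
A gap of $k'$ observations separates $\eta_s^0$ from $\mathcal G_{s-1}$. The definition of $\rho_{k'}$, applied conditionally on $\mathcal F$, gives $\|\pi_s\|_2+\|\pi_s'\|_2\le C\rho_{k'}$. Together with the Burkholder–Davis–Gundy inequality for $x_s$ and $y_s$, this proves (a).

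There are at most $1/h$ cells and $\rho_{k'}^2/h\to0$, so $\max_s(|\pi_s|+|\pi_s'|)=o_p(1)$. By interpolation, $\max_s\|\pi_s\|_4\to0$. Moreover,
$$
\mathbb E[\eta_s\mid\mathcal F\vee\mathcal G_{s-1}]=0,\qquad\mathbb E[\eta_s\eta_s^\top\mid\mathcal F\vee\mathcal G_{s-1}]=\Gamma_s^m+\pi_s'-\pi_s\pi_s^\top. \tag{A.4}
$$
Let $\omega_s$ be the oscillation of $\vartheta$ on cell $s$. By (2.1) and the definition of $\Gamma_\chi$, we have $|\Gamma_s^m-\Gamma_t|\le C\omega_s+o(1)$ for $t$ in that cell, with a nonrandom $o(1)$. On a càdlàg path, the number of cells where $\omega_s$ exceeds a given positive level is bounded in $m$. Hence $\max_jb^{-1}\sum_{s\in\mathcal B_j}\omega_s\to0$ a.s.

For $s\in\mathcal B_j$, (A.4) and Jensen's inequality now give
$$
\|\Xi_s^m-\bar\Xi_{j-1}\|_2\le\frac1h\int_{(s-1)h}^{sh}\|\Xi_t-\bar\Xi_{j-1}\|_2\,dt+C\|\omega_s\|_2+o(1),
$$
uniformly in $s$. Thus (b) follows from (A.2) and bounded convergence.

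If martingale differences are bounded in every $L^n$, then $b^{-1}$ times their sum over a fixed subset of $\mathcal B_j$ has $L^n$ norm at most $C_nb^{-1/2}$. Since $N\le m$ and $b\sim m^\kappa$, a large $n$ shows that such averages are $o_p(1)$ uniformly in $j$. Apply this to $\eta_s\eta_{s-1}^\top$, and to $|x_s|^2$, $|y_s|^2$ and $\eta_s\eta_s^\top$ minus their conditional means, using (A.4) for the last. This gives the first claim of (c), and also
$$
\max_j\Big|\frac1{2b}\sum_{s\in S_j}(\eta_s-\eta_{s-1})(\eta_s-\eta_{s-1})^\top-\bar\Gamma_j\Big|=o_p(1).
$$
Finally, $\varepsilon R_s^\circ=\eta_s-\eta_{s-1}+\varepsilon(x_s-y_s+y_{s-1})+O(\sqrt h)$. The Cauchy–Schwarz inequality completes the proof. ∎

Write $S_j=\{s_0+1,\dots,s_1\}$. On $I_j$, define a nonrandom taper $\phi_t$ that equals $f_t$ on cell $s_0$, $1$ on the cells strictly between $s_0$ and $s_1$, $1-f_t$ on cell $s_1$, and $0$ elsewhere. Put
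$$
\Sigma_j^\phi=H^{-1}\int_{I_j}\phi_t\Sigma_t\,dt,\qquad c_j^\phi=\Sigma^\phi_{j,11}.
$$
Then $|\Sigma_j^\phi-\bar\Sigma_j|\le CL/b$.

**Lemma 2.** *Fix $K$, and let $\mathsf g_j$ be $\mathcal H_{(j-1)b}$-measurable random elements of $\mathcal K_K$. Then*
$$
m^{1/4}H\big[Q_j^\circ(\mathsf g_j)-\operatorname{tr}\{\mathsf g_j(0)\Sigma_j^\phi\}\big]=\zeta_j+\zeta_j',
$$
*where $\zeta_j$ is $\mathcal H_{jb}$-measurable, $\mathbb E_j\zeta_j=0$, and the following hold.*

*(a) $\|\zeta_j\|_n+\|\zeta_j'\|_n\le C_n\sqrt H$ and $\sum_j\mathbb E|\zeta_j'|\to0$.*

*(b) $\sum_j\mathbb E\big|\mathbb E_j\zeta_j^2-H\mathcal V(\mathsf g_j;\bar\Sigma_{j-1},\bar\Gamma_{j-1})\big|\to0$.*

*(c) For every bounded $(\mathcal F_t)$-martingale $Z$, we have $\sum_j\mathbb E|\mathbb E_j[\zeta_j\Delta_jZ]|\to0$ and $\sum_j\zeta_j\Delta_jZ=o_p(1)$.*

*Proof. Step 1: coefficients.* Fix $j$ and write $g=\mathsf g_j$ and $A=g(0)$. Let $G_l=g(u_l)$ for $|l|\le L$, and $G_l=0$ otherwise. Inserting (A.3) and symmetrizing, we get
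$$
bQ_j^\circ(g)=\sum_{s,s'\in\mathcal B_j}z_s^\top\Theta_{ss'}z_{s'},\qquad\Theta_{s's}=\Theta_{ss'}^\top .
$$
Here $|\Theta_{ss'}|\le CU^2$, and $\Theta_{ss'}=0$ if $|s-s'|>L+1$. Call $s$ *interior* if it is at least $3L$ cells from both ends of the block. For such $s$, we have $\Theta_{s,s-l}=\Theta_l$, where
$$
\Theta_l=\begin{pmatrix}G_l&(G_l-G_{l-1})/\varepsilon\\(G_l-G_{l+1})/\varepsilon&(2G_l-G_{l-1}-G_{l+1})/\varepsilon^2\end{pmatrix}.
$$
For $2\le l<L$, Taylor's formula gives
$$
|\Theta_l-\Theta(\varepsilon l)|\le C\varepsilon e^{-\varepsilon l/K},\qquad\Theta(u)=\begin{pmatrix}g(u)&g'(u)\\-g'(u)&-g''(u)\end{pmatrix}.
$$
The matrices $\Theta_0$ and $\Theta_1$ are bounded because $G_0=G_{\pm1}$ and $g'(0)=0$. The matrices $\Theta_L$ and $\Theta_{L+1}$ are bounded because $\varepsilon^{-2}e^{-\varepsilon L/K}\to0$. Consequently, uniformly over $g\in\mathcal K_K$ and bounded $\Xi=\operatorname{diag}(\Sigma,\Gamma)$,
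$$
\varepsilon\sum_l\sup_{g\in\mathcal K_K}|\Theta_l|^2\le C,\qquad4\varepsilon\sum_{l\ge1}\operatorname{tr}(\Theta_l^\top\Xi\Theta_l\Xi)=\mathcal V(g;\Sigma,\Gamma)+o(1). \tag{A.5}
$$

*Step 2: linear forms.* Put
$$
\Phi_s=2\sqrt\varepsilon\sum_{s'<s}\Theta_{ss'}\xi_{s'},\qquad\tilde\Phi_s=2\sqrt\varepsilon\sum_{s'}\Theta_{ss'}\xi_{s'}.
$$
By Burkholder's inequality and (A.5), their $L^n$ norms are at most $C_n$ for interior $s$. For the other $O(L)$ cells, the norms are at most $C_nU^3$. Also, $\sum_{s\in\mathcal B_j}\Phi_s$ is a sum of $b$ martingale differences of $L^2$ norm at most $U^C$. Hence
$$
\frac1b\sum_{s\in\mathcal B_j}\|\Phi_s\|_n^2\le C_n,\qquad\Big\|\frac1b\sum_{s\in\mathcal B_j}\Phi_s\Big\|_2\le\frac{U^C}{\sqrt b}. \tag{A.6}
$$
Let $\Phi(t)=\Phi_s$ on cell $s$. For every fixed $\alpha\in L^2(dt\otimes\mathbb P)$, we claim that
$$
\sum_j\mathbb E\Big|\int_{I_j}\Phi(t)^\top\alpha_t^\sharp\,dt\Big|\to0. \tag{A.7}
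$$
To see this, replace $\alpha_t^\sharp$ on $I_j$ by $(\bar\alpha_j,0)$, where $\bar\alpha_j$ is the average of $\alpha$ over $I_j$. The difference tends to zero in $L^2(dt\otimes\mathbb P)$, so the first bound in (A.6) controls the error. The second bound controls what remains. Both (A.6) and (A.7) hold for $\tilde\Phi$ by the same argument.

*Step 3: decomposition.* Since $m^{1/4}H/b=\sqrt{\varepsilon h}$, the terms that contain the drift $\nu$ add up to
$$
\zeta_j'=\int_{I_j}\tilde\Phi(t)^\top\mu_t^\sharp\,dt+O(U^CH\sqrt h).
$$
By (A.6) and (A.7), $\zeta_j'$ satisfies (a). The terms in $\xi_s,\xi_{s'}$ with $s\ne s'$ add up to
$$
\zeta_j^{(1)}=\sqrt h\sum_{s\in\mathcal B_j}\xi_s^\top\Phi_s .
$$
This is a sum of martingale differences, and $\|\zeta_j^{(1)}\|_n\le C_n\sqrt H$ by (A.6).

Terms with $s=s'$ arise only from the lags $|l|\le1$, where $G_l=A$. Since
$$
R^\circ_{s-1}+R_s^\circ+R^\circ_{s+1}=z'_{s-1}+z'_s+z'_{s+1}+(z''_{s+1}-z''_{s-2})/\varepsilon,
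$$
these terms telescope to
$$
\sqrt{\varepsilon h}\Big\{\sum_{s\in S_j}x_s^\top Ax_s+(\eta_{s_1}/\varepsilon-y_{s_1})^\top Ax_{s_1}-(\eta_{s_0}/\varepsilon-y_{s_0})^\top Ax_{s_0}\Big\}. \tag{A.8}
$$
By Itô's formula and (A.4), each of
$$
x_s^\top Ax_s-\frac1h\int\operatorname{tr}(A\Sigma_t)\,dt,\qquad y_s^\top Ax_s-\frac1h\int f_t\operatorname{tr}(A\Sigma_t)\,dt,\qquad\eta_s^\top Ax_s
$$
is a martingale difference bounded in every $L^n$, the integrals being over cell $s$. So (A.8) equals $m^{1/4}H\operatorname{tr}(A\Sigma_j^\phi)+\zeta_j^{(2)}$, where $\mathbb E_j\zeta_j^{(2)}=0$ and
$$
\|\zeta_j^{(2)}\|_n\le C_n\sqrt{\varepsilon h}\,(\sqrt b+U)\le C_n\sqrt{\varepsilon H}.
$$
Taking $\zeta_j=\zeta_j^{(1)}+\zeta_j^{(2)}$ proves (a). Since $\varepsilon\to0$, the Cauchy–Schwarz inequality allows us to ignore $\zeta_j^{(2)}$ in (b) and (c).

*Step 4: variance.* We have $\mathbb E_j(\zeta_j^{(1)})^2=h\sum_{s\in\mathcal B_j}\mathbb E_j[\Phi_s^\top\Xi_s^m\Phi_s]$. Over all blocks, the non-interior cells contribute at most $U^C/b$ in $L^1$. For interior $s$, replacing $\Xi_s^m$ by $\bar\Xi_{j-1}$ costs at most $\|\Phi_s\|_4^2\|\Xi_s^m-\bar\Xi_{j-1}\|_2$ in $L^1$. Orthogonality of the martingale differences then gives
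$$
\mathbb E_j[\Phi_s^\top\bar\Xi_{j-1}\Phi_s]=4\varepsilon\sum_{l\ge1}\mathbb E_j\operatorname{tr}\big(\Theta_l^\top\bar\Xi_{j-1}\Theta_l\,\Xi^m_{s-l}\big).
$$
Replace $\Xi_{s-l}^m$ by $\bar\Xi_{j-1}$ as well. By Lemma 1(b) and the first part of (A.5), the total cost of both replacements tends to zero. The second part of (A.5) now gives (b).

*Step 5: orthogonality.* The Kunita–Watanabe decomposition gives $d\langle X^c,Z\rangle_t=\alpha_tdt$ with $\alpha\in L^2(dt\otimes\mathbb P)$. By (A.4), $\eta_s$ is conditionally uncorrelated with the increments of $Z$. Hence
$$
\mathbb E_j[\zeta_j^{(1)}\Delta_jZ]=\mathbb E_j\int_{I_j}\Phi(t)^\top\alpha_t^\sharp\,dt,
$$
and (A.7) proves the first part of (c). The second part follows because, by the inequalities of Burkholder and Hölder,
$$
\mathbb E\Big|\sum_j\big(\zeta_j\Delta_jZ-\mathbb E_j[\zeta_j\Delta_jZ]\big)\Big|^{4/3}\le C\Big(\sum_j\mathbb E\zeta_j^4\Big)^{1/3}\Big(\sum_j\mathbb E|\Delta_jZ|^2\Big)^{2/3}\le CH^{1/3}.\qquad∎
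$$

#### A.2.2 Properties of the block statistics: Jump part

Let $e_j=\sum_{|l|\le L}|\hat C_{j,l}-C_{j,l}^\circ|$. Let $\mathcal B_j'$ be $\mathcal B_j$ without its first cell, and put
$$
\Omega_m=\Big\{\max_jb^{-1}\sum_{s\in\mathcal B_j'}|R_s^\circ|^2\le U^3\Big\}.
$$

**Lemma 3.** *We have $\mathbb P(\Omega_m)\to1$, and $H\sum_je_j$ is small.*

*Proof.* By Lemma 1(c), the maximum defining $\Omega_m$ is $O_p(U^2)$. On $\Omega_m$, clipping leaves every $C_{j,l}^\circ$ unchanged. Let $\varrho_j^2=b^{-1}\sum_{s\in\mathcal B_j'}|R_s-R_s^\circ|^2$. Clipping is bounded and 1-Lipschitz, so the Cauchy–Schwarz inequality gives $e_j\le U^C\min(\varrho_j,1)$ on $\Omega_m$.

In (A.3), the $\pi$ terms contribute to $\varrho_j$ a quantity of $L^2$ norm at most $CU\rho_{k'}$. The jumps contribute at most
$$
H^{-1/2}\sum_{s\in\mathcal B_j'}|\bar J_s-\bar J_{s-1}|\le H^{-1/2}\sum_{t\in I_j}|\Delta J_t|.
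$$
Since $\min(\sum_ix_i,1)\le\sum_ix_i^r$ for $x_i\ge0$, we obtain
$$
H\sum_j\min(\varrho_j,1)\le O_p(U\rho_{k'})+H^{1-r/2}\sum_{t\le1}|\Delta J_t|^r,
$$
which is small. ∎

#### A.2.3 Properties of the weights

Call block $j$ *clean* if $|\hat\Sigma_j-\bar\Sigma_j|+|\hat\Gamma_j-\bar\Gamma_j|\le1/K_0$. On a clean block, $\hat c_j=\hat\Sigma_{j,11}$. Moreover, the eigenvalues of $\hat c_j$, $\Pi\hat\Sigma_j+\delta I$ and $\Pi\hat\Gamma_j+\delta I$ then lie in $[1/K_0,C]$.

Let $\mathbf 1_j$ be the indicator that $j\ge2$, block $j-1$ is clean and $|w_j|\le K_0+1$. It is $\mathcal H_{(j-1)b}$-measurable. Put
$$
\theta_j=(w_j,\hat\beta_{j-1},\Pi\hat\Sigma_{j-1},\Pi\hat\Gamma_{j-1}),\qquad\theta(t)=(c_t^{-1}a,\beta_t,\Sigma_t,\Gamma_t).
$$
When $\mathbf 1_j=1$, $\theta_j$ lies in a fixed compact set on which the two matrices used in $g_j$ are positive definite. By the observation ending Section A.1, $\mathbf 1_jg_j\in\mathcal K_K$ for a constant $K$.

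**Lemma 4.** *(a) $H\,\#\{j:\text{block }j\text{ is not clean, or }\mathbf 1_j=0\}$ is small.*

*(b) $\sum_j\int_{I_j}\mathbb E\big[\mathbf 1_j|\theta_j-\theta(t)|\big]dt\to0$.*

*Proof.* Lemma 2(a), applied to the kernels $g^\circ A$, gives $\|\Sigma_j^\circ-\Sigma_j^\phi\|_n\le C_n(\varepsilon b)^{-1/2}$. Taking $n$ large and using Lemma 1(c), we get, uniformly in $j$,
$$
|\hat\Sigma_j-\Sigma_j^\phi|\le e_j+o_p(1/U),\qquad|\hat\Sigma_j-\bar\Sigma_j|+|\hat\Gamma_j-\bar\Gamma_j|\le2e_j+o_p(1). \tag{A.9}
$$
So, with probability tending to one, the number $N'$ of unclean blocks is at most $C\sum_je_j$. By Lemma 3, $HN'$ is small.

Let $o_j=(|w_j|-K_0)_+$. If block $j$ is clean, (3.3) gives $o_{j+1}\le\{1-(K_0U)^{-1}\}o_j$. Otherwise, $o_{j+1}\le U$ by (3.5). Summing gives $\sum_jo_j\le K_0U^2N'$, which proves (a).

By (A.9), (A.2) and Lemma 3, the step process $(\hat\Sigma_{j-1},\hat\Gamma_{j-1})$, $t\in I_j$, converges to $(\Sigma_t,\Gamma_t)$ in $dt\otimes\mathbb P$ measure. Bounded convergence gives (b) for the last three components of $\theta_j$.

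For the first component, take a Lipschitz function $\psi:[0,1]\to\mathbb R^d$ and put $\tilde w_j=w_j-\psi(t_{j-1})$. Since $K_0^{-1}I\preceq c_j^\phi\preceq UI$ and $|w_j|\le U$, (3.3) implies
$$
|\tilde w_{j+1}|\le\Big(1-\frac1{K_0U}\Big)|\tilde w_j|+\frac{|a-c_j^\phi\psi(t_{j-1})|}U+|\hat c_j-c_j^\phi|+H\operatorname{Lip}(\psi).
$$
Sum over $j$ and multiply by $K_0UH$. Since $UH\to0$ and $L/b\to0$, we obtain
$$
\sum_j\int_{I_j}|w_j-c_t^{-1}a|\,dt\le C\int_0^1|\psi(t)-c_t^{-1}a|\,dt+K_0UH\sum_j|\hat c_j-c_j^\phi|+o(1),
$$
where $C$ is free of $\psi$ and the $o(1)$ depends only on $\psi$. The map $\Pi$ is the projection onto a convex set containing $c_j^\phi$. So the middle term, which does not involve $\psi$, is $o_p(1)$ by (A.9) and Lemma 3. On each path, the first term can be made arbitrarily small because Lipschitz functions are dense in $L^1$. The left side is therefore $o_p(1)$, and bounded convergence gives (b). ∎

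#### A.2.4 Decomposition of the error

For any $w$ and $\beta'$, we have $\operatorname{tr}\{\mathcal A(w,\beta')\Sigma_t\}=w^\top c_t(\beta_t-\beta')$. Hence
$$
H\operatorname{tr}\{g_j(0)\Sigma_j^\phi\}=\int_{I_j}\phi_tw_j^\top c_t(\beta_t-\beta_{t_j})\,dt+Hw_j^\top c_j^\phi(\beta_{t_j}-\hat\beta_{j-1}).
$$
Insert this in (3.4) and use $\hat c_jw_j=a-U(w_{j+1}-w_j)$. The result is the exact identity
$$
a^\top SRIB-\int_0^{t_N}a^\top\beta_t\,dt=\mathcal D_1+\mathcal D_2+\mathcal D_3+\mathcal D_4,
$$
where
$$
\begin{aligned}
\mathcal D_1&=H\sum_j\big[\hat Q_j(g_j)-\operatorname{tr}\{g_j(0)\Sigma_j^\phi\}\big],&
\mathcal D_2&=H\sum_jw_j^\top(\hat c_j-c_j^\phi)(\hat\beta_{j-1}-\beta_{t_j}),\\
\mathcal D_3&=\sum_j\int_{I_j}(\phi_tc_tw_j-a)^\top(\beta_t-\beta_{t_j})\,dt,&
\mathcal D_4&=-UH\sum_j(w_{j+1}-w_j)^\top\beta_{t_j}.
\end{aligned}
$$
The beta is frozen at the right endpoint of each block. This choice makes the integrand in (A.10) below adapted.

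**Lemma 5.** *We have $\mathcal D_2+\mathcal D_3+\mathcal D_4=o_p(m^{-1/4})$.*

*Proof.* Let $\|F\|_{(p)}$ be the $p$-variation norm of $F$. By Hölder's inequality,
$$
H\sum_j\sup_{t\in[t_{j-1},t_j]}|F_t-F_{t_j}|\le H^{1/p}\|F\|_{(p)},
$$
which is small. Since $|\phi_tc_tw_j-a|\le CU$, the contribution of $F$ to $\mathcal D_3$ is small. By integration by parts, the contribution of $M$ is
$$
-\sum_j\int_{I_j}\Big\{\int_{t_{j-1}}^s(\phi_tc_tw_j-a)\,dt\Big\}^\top dM_s. \tag{A.10}
$$
The integrand is predictable for $(\mathcal F_t\vee\sigma(\chi))$ and bounded by $CUH$. So (A.10) has $L^2$ norm at most $CUH$, and $\mathcal D_3$ is small.

Summation by parts gives
$$
\mathcal D_4=UH\sum_jw_j^\top\Delta_jM+UH\sum_jw_j^\top\Delta_jF-UHw_{N+1}^\top\beta_{t_N}.
$$
The first sum is a martingale transform, so the same bounds give $\mathcal D_4=O_p(U^2H^{1/p})$, which is small.

Now consider $\mathcal D_2$. On $\Omega_m$, the quantities $w_j$, $\hat c_j$, $\hat\beta_j$ and $\Sigma_j^\circ$ are all bounded by $U^C$. On clean blocks, $|\hat c_j-\Sigma^\circ_{j,11}|\le e_j$. By Lemmas 3 and 4(a), we may insert $\mathbf 1_j$ and replace $\hat c_j$ by $\Sigma^\circ_{j,11}$ at a small cost.

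Let $\mathbf e_i$ be the $i$th unit vector of $\mathbb R^d$, and apply Lemma 2 to $\mathsf g_j=\mathbf 1_jg^\circ\operatorname{sym}\{(w_j,0)(\mathbf e_i,0)^\top\}$. Up to $o_p(1)$, $m^{1/4}\mathcal D_2$ is the sum over $i\le d$ of
$$
\sum_j(\zeta_j+\zeta_j')\,\mathbf e_i^\top\big\{\mathbf 1_j(\hat\beta_{j-1}-\beta_{t_{j-1}})-\Delta_jF-\Delta_jM\big\}.
$$
The braces are bounded, so the $\zeta_j'$ terms vanish by Lemma 2(a). Three sums involving $\zeta_j$ remain.

The first is a martingale transform. Its second moment is at most $CH\sum_j\|\mathbf 1_j(\hat\beta_{j-1}-\beta_{t_{j-1}})\|_4^2$, which tends to zero by Lemma 4(b) and because $\beta$ is bounded and càdlàg. The second is at most $(\sum_j|\zeta_j|^{p'})^{1/p'}\|F\|_{(p)}$, where $p'=p/(p-1)>2$. It vanishes because $\sum_j\mathbb E|\zeta_j|^{p'}\le CH^{p'/2-1}$. The third is $o_p(1)$ by Lemma 2(c). ∎

**Proof of Theorem 1.** The integral of $\beta$ over $(t_N,1]$ is $O(H)$, so only $\mathcal D_1$ remains. Proposition 1 gives $\sup_u|g_j(u)|\le U^C$. By Lemmas 3 and 4(a), we may insert $\mathbf 1_j$ in $\mathcal D_1$ and replace $\hat Q_j$ by $Q_j^\circ$ at a small cost. Lemma 2 with $\mathsf g_j=\mathbf 1_jg_j$ then gives
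$$
m^{1/4}a^\top(SRIB-I\beta)=\sum_j\zeta_j+o_p(1).
$$
Put $V_j=\mathbb E_j\zeta_j^2$ and $V=V_\delta(a)$, which is bounded. Lemmas 2(b) and 4, (A.2), and the continuity noted in Section A.1 show that $\sum_jV_j\to V$ in probability.

These are conditions of the type used by Jacod (1997). Because our filtration depends on $m$ through the noise, we prove stable convergence directly. Multiply $\zeta_j$ by the predictable indicator of $\{\sum_{i\le j}V_i\le\|V\|_\infty+1\}$. With probability tending to one, this changes nothing. The moment bounds and the first part of Lemma 2(c) persist, and $\sum_jV_j$ is now bounded.

Fix $u\in\mathbb R$ and a bounded $\mathcal F$-measurable variable $\Psi$. Set
$$
Z_t=\mathbb E[\Psi e^{-u^2V/2}\mid\mathcal F_t],\qquad\mathcal E_j=\exp\sum_{i\le j}\big(\mathrm iu\zeta_i+u^2V_i/2\big).
$$
Both are bounded, and
$$
\mathcal E_j/\mathcal E_{j-1}=1+\mathrm iu\zeta_j+\tfrac{u^2}2(V_j-\zeta_j^2)+O\big(|\zeta_j|^3+V_j^{3/2}\big).
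$$
Writing $Z_{t_j}=Z_{t_{j-1}}+\Delta_jZ$ and conditioning on $\mathcal H_{(j-1)b}$, we find
$$
\big|\mathbb E[Z_{t_j}\mathcal E_j-Z_{t_{j-1}}\mathcal E_{j-1}]\big|\le C\big(\mathbb E|\mathbb E_j[\zeta_j\Delta_jZ]|+H\|\Delta_jZ\|_2+H^{3/2}\big).
$$
The sum of these bounds over $j$ tends to zero. Therefore
$$
\mathbb E\big[\Psi e^{\mathrm iu\sum_j\zeta_j}\big]=\mathbb E\big[\Psi e^{-u^2V/2}\mathcal E_N\big]+o(1)=\mathbb E[Z_{t_N}\mathcal E_N]+o(1)\to\mathbb E\big[\Psi e^{-u^2V/2}\big],
$$
which is the claimed stable convergence.

It remains to compute $V_0$. Drop $t$ and put $\mathbf z=(c^{-1}a,0)$. Then $\mathbf z^\top\Sigma\mathbf u=0$, $\mathbf u^\top\Sigma\mathbf u=q^2$ and $\mathbf z^\top\Sigma\mathbf z=a^\top c^{-1}a$. Hence
$$
4A\Sigma A=q^2\mathbf z\mathbf z^\top+(a^\top c^{-1}a)\,\mathbf u\mathbf u^\top,
$$
and Proposition 1 gives (3.6). For $d=1$ and $a=1$, the right side is $(q^2/\sigma^2)\Sigma^{-1}$. The integrand of (3.6) is then $2(q^2/\sigma^2)(\gamma_1+\gamma_2)$, in the notation of (A.1). Finally,
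$$
\gamma_1^2+\gamma_2^2=\operatorname{tr}(\Sigma^{-1}\Gamma)=\frac{\Gamma_{11}}{\sigma^2}+\frac{\mathbf u^\top\Gamma\mathbf u}{q^2},\qquad\gamma_1\gamma_2=\frac{\sqrt{\det\Gamma}}{\sigma q},
$$
which gives (3.7). ∎

### A.3 Proof of Proposition 2

The functional $\mathcal V$ is nondecreasing in its positive semidefinite arguments. By Proposition 1, each summand of $\hat V$ is therefore at most $U^C$. Lemma 4(a) removes the indices with $\mathbf 1_j=0$. The remaining summands are a bounded, uniformly continuous function of $\theta_j$, so Lemma 4(b) gives consistency. Stable convergence then gives the studentized limit. ∎

### A.4 Proof of Theorem 2

The observation $Y_0$ is pure noise and is independent of the others. Let $\nabla$ be the $m\times m$ matrix with $1$ on the diagonal and $-1$ just below it, and put $\mathbf T=\nabla\nabla^\top$. For a symmetric matrix function $B$, let $\mathbf D(B)$ be block diagonal with blocks $B_i=m\int_{(i-1)/m}^{i/m}B_t\,dt$. The vector $\sqrt m\,(Y_1,Y_2-Y_1,\dots,Y_m-Y_{m-1})$ is centered Gaussian with covariance
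$$
\mathbf C=\mathbf D(\Sigma)+m\mathbf T\otimes\Gamma .
$$
Its Fisher information in the direction $B$ is $\sqrt m\,\mathcal I_m(\Sigma,B)$, where
$$
\mathcal I_m(\Sigma,B)=\tfrac12m^{-1/2}\operatorname{tr}\{(\mathbf C^{-1}\mathbf D(B))^2\}.
$$

**Lemma 6.** *Let $\Sigma,\Sigma^{-1},B$ be bounded and measurable. With $P,\gamma$ as in (A.1) at time $t$, and $\tilde B=P^{-1}B_tP^{-\top}$,*
$$
\mathcal I_m(\Sigma,B)\to\mathcal I(\Sigma,B)=\int_0^1\sum_{i,l}\frac{\tilde B_{il}^2}{4(\gamma_i+\gamma_l)}\,dt.
$$

*Proof.* Let $\omega_n=(2n-1)\pi/(2m+1)$ for $1\le n\le m$. The matrix $\mathbf T$ has eigenvalues $4\sin^2(\omega_n/2)$, with unit eigenvectors whose entries are $2(2m+1)^{-1/2}\cos\{(i-\frac12)\omega_n\}$. Thus $\mathbf S=(I+m\mathbf T)^{-1}$ satisfies
$$
\operatorname{tr}\mathbf S\le C\sqrt m,\qquad\max_i(\mathbf S^2)_{ii}\le C/\sqrt m,\qquad\mathbf C^{-1}\preceq C\,\mathbf S\otimes I. \tag{A.11}
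$$
Put $[B]_m=|(\mathbf S^{1/2}\otimes I)\mathbf D(B)(\mathbf S^{1/2}\otimes I)|$. Then
$$
[B]_m^2=\sum_{i,l}(\mathbf S_{il})^2\operatorname{tr}(B_iB_l)\le\max_i(\mathbf S^2)_{ii}\sum_i|B_i|^2\le C\sqrt m\,\|B\|_{L^2}^2 .
$$
So $\sqrt{\mathcal I_m(\Sigma,\cdot)}$ is a seminorm bounded by $C\|\cdot\|_{L^2}$. Let $\Sigma'$ obey the same bounds as $\Sigma$, with covariance $\mathbf C'$. The identity $\mathbf C^{-1}-\mathbf C'^{-1}=\mathbf C^{-1}\mathbf D(\Sigma'-\Sigma)\mathbf C'^{-1}$ and (A.11) give
$$
|\mathcal I_m(\Sigma,B)-\mathcal I_m(\Sigma',B)|\le Cm^{-1/2}[\Sigma-\Sigma']_m[B]_m\sup|B|\le C\|\Sigma-\Sigma'\|_{L^2}\sup|B|^2 .
$$
The limit $\mathcal I$ is likewise continuous under bounded $L^2$ convergence, by its integral form below. It therefore suffices to treat step functions $\Sigma$ and $B$.

For step functions, changing a bounded number of entries turns $\mathbf C$ and $\mathbf D(B)$ into direct sums of matrices of the same form with constant coefficients. The product $\mathbf C^{-1}\mathbf D(B)$ changes by a matrix of bounded rank and keeps a bounded operator norm. So the trace of its square changes by $O(1)$. Diagonalizing $\mathbf T$ on each piece gives Riemann sums that converge to
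$$
\frac1{2\pi}\int_0^1\!\!\int_0^\infty\operatorname{tr}\big[\{(\Sigma_t+\omega^2\Gamma)^{-1}B_t\}^2\big]\,d\omega\,dt .
$$
This equals $\mathcal I(\Sigma,B)$, because $\int_0^\infty\{(1+\gamma_i^2\omega^2)(1+\gamma_l^2\omega^2)\}^{-1}d\omega=\pi/\{2(\gamma_i+\gamma_l)\}$. ∎

**Proof of Theorem 2.** Let $\Sigma^\tau$ correspond to $(c+\tau\dot c,\ q^2+\tau\dot q,\ \beta+\tau\dot\beta)$, where $\dot c$ and $\dot q$ are bounded and measurable, $\dot c$ is symmetric, and $\dot\beta\in C^1$. These models lie in $\mathcal N_\eta$ for $|\tau|\le\tau_0$ if $\tau_0$ is small. With $B=\partial_\tau\Sigma^\tau|_{\tau=0}$, the target is affine in $\tau$ with slope $\int a^\top\dot\beta_t\,dt=\int\operatorname{tr}(A_tB_t)\,dt$.

Take a smooth prior density $\lambda$ on $[-\tau_0,\tau_0]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_\lambda$. The van Trees inequality (Gill and Levit, 1995) gives
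$$
\sup_{\mathcal N_\eta}m^{1/2}\mathbb E'(T_m-a^\top I\beta')^2\ge\frac{\{\int\operatorname{tr}(A_tB_t)\,dt\}^2}{\int\mathcal I_m(\Sigma^\tau,\partial_\tau\Sigma^\tau)\lambda(\tau)\,d\tau+m^{-1/2}\mathcal I_\lambda}.
$$
Let $m\to\infty$ and then $\tau_0\to0$. By Lemma 6 and the continuity bounds in its proof, the right side tends to $\{\int\operatorname{tr}(A_tB_t)dt\}^2/\mathcal I(\Sigma,B)$.

The pointwise linear map $(\dot c,\dot q,\dot\beta)\mapsto B$ is bounded and has a bounded inverse. So such directions $B$ approximate $B_t^*=4(\Upsilon_tA_t\Sigma_t+\Sigma_tA_t\Upsilon_t)$ in $L^2$. For this direction, $\tilde B^*_{il}=4(\gamma_i+\gamma_l)\tilde A_{il}$. Hence $\int\operatorname{tr}(A_tB_t^*)dt=\mathcal I(\Sigma,B^*)=V_0(a)$, which proves the theorem. ∎

### A.5 Proof of Theorem 3

For $n\ge1$, put
$$
\lambda_n=2^{n^2},\qquad\tau_n=\tfrac12\lambda_n^{-\alpha},\qquad\psi_n(t)=\sin(2\pi\lambda_nt)\,\mathbf 1\{2^{-n}\le t\le2^{1-n}\}.
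$$
Each $\psi_n$ is continuous and consists of whole periods. Let $c=1+\sum_n\psi_n/(2n)$, which is continuous with values in $[1/2,3/2]$. For $\omega\in\{0,1\}^{\mathbb N}$, define
$$
\Sigma^\omega_{11}=c,\qquad\Sigma^\omega_{22}=1,\qquad\Sigma_{12}^\omega=\sum_n\omega_n\tau_n\psi_n .
$$
Then $q^2=1-(\Sigma_{12}^\omega)^2/c$ is continuous and lies in $[1/2,1]$, and
$$
\beta^\omega=\sum_n\frac{\omega_n\tau_n\psi_n}{1+\psi_n/(2n)}.
$$
The $n$th summand is bounded by $2\tau_n$ and has Lipschitz constant at most $C\tau_n\lambda_n$. Its $\alpha$-Hölder constant is therefore at most $C$. At most one summand is nonzero at each point, so $\beta^\omega$ is $\alpha$-Hölder.

Let $\omega'$ differ from $\omega$ only in coordinate $n$. Since $\int\psi_n\,dt=0$,
$$
|I\beta^\omega-I\beta^{\omega'}|=\frac{\tau_n}{2n}\int\frac{\psi_n^2}{c}\,dt\ge\frac{\tau_n2^{-n}}{6n}=:2\epsilon_n .
$$
Take $m=m_n=\lfloor\lambda_n^{4(1+\alpha)/3}/n\rfloor$, so that $\epsilon_n=m_n^{-3\alpha/(4+4\alpha)+o(1)}$.

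We next bound the distance between the two laws, using the notation of Section A.4. Let $\mathbf P$ be diagonal with entries $\int_0^{i/m}\tau_n\psi_n\,dt$, so that $\|\mathbf P\|_{\rm op}\le\lambda_n^{-1-\alpha}$. Direct multiplication shows that
$$
\mathbf D(\tau_n\psi_n)=m\big(\mathbf P\nabla^\top+\nabla\mathbf P-\nabla\mathbf P\nabla^\top\big).
$$
We have $\|\mathbf S^{1/2}\nabla\|_{\rm op}\le m^{-1/2}$, $|\mathbf S^{1/2}|\le Cm^{1/4}$ and $|\mathbf P|\le\sqrt m\|\mathbf P\|_{\rm op}$. Hence
$$
[\Sigma^\omega-\Sigma^{\omega'}]_m\le Cm^{3/4}\lambda_n^{-1-\alpha}\le Cn^{-3/4}.
$$
By (A.11), the two covariance matrices satisfy $|\mathbf C^{-1/2}(\mathbf C'-\mathbf C)\mathbf C^{-1/2}|\le Cn^{-3/4}$. The Kullback–Leibler divergence of the two Gaussian laws is then $O(n^{-3/2})$. So their total variation distance tends to zero, uniformly in $\omega$.

Put $p_n(\omega)=\mathbb P_\omega(|T_{m_n}-I\beta^\omega|\ge\epsilon_n)$. No number is at distance less than $\epsilon_n$ from both targets, so $p_n(\omega)+p_n(\omega')\ge1-o(1)$. If $\omega$ has independent fair coordinates, the mean of $p_n(\omega)$ is at least $1/2-o(1)$. By the reverse Fatou lemma, the mean of $\limsup_np_n(\omega)$ is at least $1/2$. Hence some fixed $\omega$ has $\limsup_np_n(\omega)\ge1/2$. For every $\varrho>3\alpha/(4+4\alpha)$, we have $\epsilon_n\ge m_n^{-\varrho}$ for large $n$, which completes the proof. ∎
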